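# Equilibrium Value Iteration by Truncation: A Short Convergence Proof for General-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents with different goals can rely on a joint plan only if none of them profits from abandoning it. Murray and Gordon gave a set-valued dynamic programming algorithm for finding the values of such plans. Their setting is a finite discounted stochastic game in which joint actions are drawn publicly and deviations trigger fixed, subgame-perfect punishments. We give a short proof that their exact algorithm converges to the set of subgame-perfect values that these punishments support, with deviations counted as in the algorithm's pruning test. The usual argument builds a decreasing sequence of compact sets, shows that its limit is a fixed point, and constructs policies from that fixed point. Ours obtains convergence without these steps: it identifies the iterates with values of finite plans and takes a limit of the plans. It applies to any bounded convex initialization that dominates the equilibrium values, even if the iterates are not nested. The fixed-point characterization follows as a corollary.

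**Keywords:** stochastic games, subgame-perfect equilibria, set-valued value iteration.

## 1 INTRODUCTION

Consider agents who share a stochastic environment and agree on how to act in it. They back the agreement with threats: whoever breaks it will face a punishment policy chosen in advance. Before they negotiate, they need to know which payoffs these threats can support.

Murray and Gordon [1] answer this question with a form of value iteration that keeps a set of payoff vectors at each state. Their main theorem says that the sets converge to the values achievable in subgame-perfect equilibrium with the given punishments. Like other results of its kind, it is proved by studying the fixed points of the backup operator.

This paper proves the theorem by comparing finite plans with infinite ones. After $k$ backups, the algorithm holds exactly the values of the $k$-step plans from which nobody wants to deviate. Two observations then give convergence. First, if we cut off an equilibrium after $k$ steps and pay everyone at least what they were still owed, nobody acquires a reason to deviate. So no equilibrium value is lost in the limit. Second, any sequence of longer and longer enforceable plans has a subsequence converging to an enforceable infinite plan. So no other value survives.

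We work in the model of [1]: finitely many states and actions, discounting, perfect monitoring, and publicly drawn joint actions until the first deviation. Our subject is the exact algorithm, and we make no claims about the approximate algorithm or negotiation protocol of [1]. Section 3 states the theorem. The appendix proves it without appeal to any earlier result about games.

## 2 BACKGROUND

### 2.1 STOCHASTIC GAMES

There are $P$ players, a finite state set $S$, a finite set of joint actions $A=A_1\times\dots\times A_P$, and a discount factor $\gamma\in[0,1)$. Playing $a$ in state $s$ yields the reward vector $R(s,a)\in\mathbb R^P$ and leads to $s'$ with probability $\Pr(s'\mid s,a)$. We call $s'$ a *successor* of $(s,a)$ if this probability is positive. Sums over $s'$ range over successors only, and chance moves of probability zero are left out of the game tree. All states and actions are observed. The *value* of a policy is the expectation of $\sum_{t\ge0}\gamma^tR(s_t,a_t)$.

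Inequalities between vectors are componentwise, and $\|\cdot\|$ is the maximum norm. Every value has norm at most $V_M=\max_{s,a}\|R(s,a)\|/(1-\gamma)$.

### 2.2 EQUILIBRIA

A joint policy is *subgame perfect* if no player can gain in any subgame by changing her own policy. For each player $p$ we are given a punishment $\pi_p^{\rm pun}$ that is subgame perfect from every state. It may be mixed and nonstationary. Its value to $p$ from state $s$ is $V_p^{\rm pun}(s)$.

A *trigger policy* uses the punishments as follows. At each step, once the state is known, a public random signal is drawn. The public record of states, actions and signals then determines a recommended joint action. The players obey until someone deviates. If $p$ is the first to do so, with ties broken by index, everyone starts $\pi_p^{\rm pun}$ at the next step. The set we want to compute is

$$\mathbf E(s)=\{\text{values of subgame-perfect trigger policies starting at } s\}.$$

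When $a$ is recommended in state $s$, the most that $p$ can get by deviating is

$$V_p^{\rm dev}(s,a)=\max_{b\in A_p}\Big[R_p\big(s,(b,a_{-p})\big)+\gamma\sum_{s'}\Pr\big(s'\mid s,(b,a_{-p})\big)V_p^{\rm pun}(s')\Big].\tag{1}$$

As in [1], this maximum includes $b=a_p$. It therefore lets a player renounce the agreement publicly while playing her recommended action, and counts this as a deviation. To count only changes of action, delete $b=a_p$ from (1), with $\max\emptyset=-\infty$. Our proof covers both conventions, provided the same one is used for $\mathbf E$ and for (1). Every equilibrium under the first convention is also one under the second.

### 2.3 RELATED WORK

Set-valued backups for equilibrium payoffs go back to Abreu, Pearce and Stacchetti [2]. Kitti [3] and Abreu, Brooks and Sannikov [4] study them in stochastic games. Murray and Gordon [5] and MacDermed and Isbell [6] use them for correlated equilibria. Gan and Mandal [7] give a recent, concise version of the convergence argument for constrained Markov decision processes.

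The simplest complete argument we know is that of [2], as presented for example in [7]. It shows that:

1. the target set is a fixed point of the backup;
2. the backup is monotone and shrinks the initial set;
3. the iterates are compact;
4. their intersection is a fixed point;
5. every vector in a bounded fixed point is achieved by a recursively constructed policy.

The twelve lemmas of [1] are devoted to steps 2 and 5. Step 4, and the claim that no equilibrium value is lost, are asserted there without proof.

Our convergence proof keeps three elementary tools from this argument: splitting off the first step of a plan, bounding a discounted tail, and extracting a subsequence. Applying the last of these to whole plans does the work of steps 4 and 5 at once. It makes steps 2 and 3 unnecessary, along with the recursive policy construction.

The ideas we use have earlier sources. Fudenberg and Levine [8] obtain infinite-horizon equilibria as limits of approximate equilibria of truncated games. Abreu [9] describes equilibrium paths by incentive inequalities against player-specific punishments, and uses compactness of the space of paths. Murray and Gordon themselves explain their iterates informally as values of $k$-step policies [1, Sec. 4.1]. Our contribution is to make that explanation exact and derive the whole theorem from it.

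## 3 COMPUTING EQUILIBRIA

### 3.1 THE EXACT ALGORITHM

Let $\mathbf W$ assign a possibly empty set $\mathbf W(s)\subseteq\mathbb R^P$ to each state. Inclusion, convexity and boundedness are understood state by state. The backup $\mathbf T$, called $\mathbf T_{\rm prune}$ in [1], is defined by

$$\mathbf Q_{\mathbf W}(s,a)=\Big\{q=R(s,a)+\gamma\sum_{s'}\Pr(s'\mid s,a)\,v_{s'}\ \Big|\ v_{s'}\in\mathbf W(s'),\ \ q\ge V^{\rm dev}(s,a)\Big\},$$

$$\mathbf T\mathbf W(s)=\operatorname{conv}\bigcup_{a\in A}\mathbf Q_{\mathbf W}(s,a).$$

The algorithm computes $\mathbf T^k\mathbf W$ for $k=1,2,\dots$.

Call $\mathbf W$ *optimistic* if, for every $s$ and every $v\in\mathbf E(s)$, some $z\in\mathbf W(s)$ satisfies $z\ge v$. Two initializations appear in [1]. Its analysis uses the cube $\mathbf K(s)=[-V_M,V_M]^P$. Its pseudocode uses the box with lower corner $V^{\rm dis}(s)$, the value of a given disagreement policy, and upper corner $\frac{R_{\max}}{1-\gamma}(1,\dots,1)$, where $R_{\max}$ is the largest reward. Both are optimistic, as is that upper corner alone.

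**Theorem** *In the setting of Section 2, the following hold.*

*(a) If $\mathbf W$ is bounded, convex and optimistic, then $\mathbf T^k\mathbf W(s)\to\mathbf E(s)$ in Hausdorff distance for every $s$. When $\mathbf E(s)$ is empty, this means that $\mathbf T^k\mathbf W(s)$ is empty for all large $k$.*

*(b) The iterates $\mathbf T^k\mathbf K$ decrease and have intersection $\mathbf E$. Each $\mathbf E(s)$ is convex and compact.*

*(c) $\mathbf E$ is a fixed point of $\mathbf T$ and contains every bounded fixed point. In particular, every vector in a bounded fixed point is the value of a subgame-perfect equilibrium.*

Parts (b) and (c) contain the result stated in the appendix of [1]. Part (a) also covers the initialization in its pseudocode. Boundedness in (c) is tacit in [1] and is necessary: with one player, one state, one action, zero reward and $\gamma>0$, the half-line $[0,\infty)$ is a fixed point.

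### 3.2 REPEATED BATTLE OF THE SEXES

The running example of [1] shows why (a) calls for more than nested sets. There is one state, and there are two players. They receive $(3,4)$ if both take their first action, $(4,3)$ if both take their second, and $(0,0)$ otherwise. Let $\gamma=1/2$. Punish with the repeated mixed equilibrium, which is worth $24/7$ to each player. Then always taking the second action is an equilibrium, with value $(8,6)$.

Let the disagreement policy always take the first action, so that the initial box is $[6,8]\times\{8\}$. The only vector with first coordinate $8$ in the $k$th iterate is $(8,\,6+2^{1-k})$. So the iterates are not nested, and none of them contains $\mathbf E$.

The same game shows why the deviation conventions must match. Punish instead by always taking the first action. If only changes of action count, $(8,6)$ is still an equilibrium value. But including $b=a_p$ in (1) makes $V_2^{\rm dev}\ge7$ for every joint action, so the algorithm excludes this value.

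## 4 CONCLUSION

With fixed punishments and publicly drawn joint actions, exact set-valued value iteration can be analyzed by truncating infinite plans and taking limits of finite ones. The argument needs no fixed-point theory and allows any bounded, convex, optimistic start. It shows that each equilibrium value lies within $O(\gamma^k)$ of the $k$th iterate. It gives no rate for the removal of other values.

## A Proof of the Theorem

We first describe both $\mathbf E$ and the iterates in terms of plans, and then compare the two descriptions. Throughout, $\mathbf W$ is bounded and convex, and $C$ is $V_M$ plus a bound on the norms of the vectors in $\mathbf W$.

### A.1 Definitions

A *history* of length $t$ is a sequence $h=(s_0,a_0,\dots,s_t)$ in which each $s_{i+1}$ is a successor of $(s_i,a_i)$. A *plan* $\pi$ from $s$ assigns a distribution on $A$ to every history starting at $s$. It *reaches* a history $h$, or a pair $(h,a)$, if it generates it with positive probability.

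Let $V^\pi(h)$ be the value of following $\pi$ from $h$, with discounting restarted there. Let $Q^\pi(h,a)$ be the same quantity when the first action is $a$. Both are defined whether or not $h$ is reached.

**Definition** A plan $\pi$ is *enforceable* if $Q^\pi(h,a)\ge V^{\rm dev}(s_t,a)$ at every reached pair $(h,a)$, where $s_t$ is the last state of $h$.

A *$k$-step plan $\sigma$ ending in $\mathbf W$* assigns action distributions only to histories of length $t<k$. At each reached history $h_k$ of length $k$, it pays a vector $z(h_k)\in\mathbf W(s_k)$ in place of all further rewards. We define $V^\sigma$, $Q^\sigma$ and enforceability as above, at reached histories, using the return $\sum_{i=t}^{k-1}\gamma^{i-t}R(s_i,a_i)+\gamma^{k-t}z(h_k)$.

Suppose $\sigma$ and a plan $\pi$ agree for the first $k$ steps. Their rewards before step $k$ cancel, so at every reached pair with $t<k$,

$$\begin{aligned}Q^\sigma(h,a)-Q^\pi(h,a)&=\gamma^{k-t}\,\mathbb E\big[z(h_k)-V^\pi(h_k)\mid h,a\big],\\ V^\sigma(s)-V^\pi(s)&=\gamma^{k}\,\mathbb E\big[z(h_k)-V^\pi(h_k)\big].\end{aligned}\tag{2}$$

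Both expectations have norm at most $C$.

### A.2 Equilibria and iterates as values of plans

**Lemma 1** *$\mathbf E(s)$ is the set of values of enforceable plans from $s$.*

Proof: Given an enforceable $\pi$, form a trigger policy by drawing the recommendations publicly from $\pi$. After a deviation, play is subgame perfect by assumption. In any other subgame, let $p$ use an arbitrary policy. Play is unchanged until her first deviation. If this occurs at $(h,a)$, she gets at most $V_p^{\rm dev}(s_t,a)$ from then on, since she cannot improve on $V_p^{\rm pun}$ once the punishment starts. Continued obedience would give her $Q_p^\pi(h,a)$, which is no less. Averaging over where she first deviates, if ever, shows that she gains nothing.

Conversely, take a subgame-perfect trigger policy. Under obedient play, the continuation value given the public record and the recommendation $a$ is at least $V^{\rm dev}(s_t,a)$, or someone would deviate. Let $\pi(h)$ be the conditional distribution of the recommendation given only the history $h$, chosen arbitrarily if $h$ has probability zero. Then $\pi$ generates the same distribution of state-action sequences, and so has the same value. At a reached pair, $Q^\pi(h,a)$ is an average of those continuation values over the signals. So $\pi$ is enforceable. □

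**Lemma 2** *$\mathbf T^k\mathbf W(s)$ is the set of values of enforceable $k$-step plans from $s$ ending in $\mathbf W$.*

Proof: A $0$-step plan is just a vector in $\mathbf W(s)$. A $(k+1)$-step plan amounts to a distribution $w$ on $A$ together with a freely chosen $k$-step plan for each $a$ with $w_a>0$ and each successor $s'$. If these shorter plans have values $v_{a,s'}$, the whole plan has value $\sum_a w_aq_a$, where

$$q_a=R(s,a)+\gamma\sum_{s'}\Pr(s'\mid s,a)\,v_{a,s'}.$$

It is enforceable exactly when the shorter plans are enforceable and $q_a\ge V^{\rm dev}(s,a)$ whenever $w_a>0$. By induction, the permitted vectors $q_a$ are exactly the elements of $\mathbf Q_{\mathbf T^k\mathbf W}(s,a)$. These sets are convex because $\mathbf T^k\mathbf W$ is. So the sums $\sum_a w_aq_a$ form the convex hull of their union, which is $\mathbf T^{k+1}\mathbf W(s)$. □

### A.3 Convergence

The next lemma truncates an infinite plan. The one after it takes a limit of finite plans.

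**Lemma 3** *If $\mathbf W$ is optimistic, every $v\in\mathbf E(s)$ is within $C\gamma^k$ of a point of $\mathbf T^k\mathbf W(s)$. If $\mathbf E\subseteq\mathbf W$, then $\mathbf E\subseteq\mathbf T^k\mathbf W$.*

Proof: Take an enforceable plan $\pi$ with value $v$. Its continuation from a reached history $h_k$ is enforceable, so $V^\pi(h_k)\in\mathbf E(s_k)$. Choose $z(h_k)\in\mathbf W(s_k)$ with $z(h_k)\ge V^\pi(h_k)$, taking equality if $\mathbf E\subseteq\mathbf W$. Let $\sigma$ follow $\pi$ for $k$ steps and then pay $z$.

By (2), $Q^\sigma\ge Q^\pi$ at reached pairs, so $\sigma$ is enforceable. Also by (2), its value is within $C\gamma^k$ of $v$, and equals $v$ if $\mathbf E\subseteq\mathbf W$. Now apply Lemma 2. □

**Lemma 4** *If $v_k\in\mathbf T^k\mathbf W(s)$ for infinitely many $k$, then a subsequence of these $v_k$ converges to a point of $\mathbf E(s)$.*

Proof: By Lemma 2, $v_k$ is the value of an enforceable $k$-step plan $\sigma_k$. Extend it arbitrarily to a plan $\pi_k$. There are countably many histories, and the distributions on $A$ form a compact set. So along a diagonal subsequence, $\pi_k$ converges at every history to some plan $\pi$.

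The quantities $V^\pi(s)$ and $Q^\pi(h,a)$ are continuous under this convergence. Indeed, their discounted series converge uniformly in $\pi$, and each term is a polynomial in finitely many action probabilities.

If $\pi$ reaches $(h,a)$, then so does $\pi_k$ for all large $k$ in the subsequence. Continuity and (2) therefore give

$$Q^\pi(h,a)=\lim Q^{\pi_k}(h,a)=\lim Q^{\sigma_k}(h,a)\ge V^{\rm dev}(s_t,a).$$

So $\pi$ is enforceable. In the same way $V^\pi(s)=\lim V^{\sigma_k}(s)=\lim v_k$, and this point lies in $\mathbf E(s)$ by Lemma 1. □

**Proof of the theorem:** (a) By Lemma 3, $\mathbf E(s)$ lies within $C\gamma^k$ of $\mathbf T^k\mathbf W(s)$. By Lemma 4, for each $\epsilon>0$ only finitely many of the sets $\mathbf T^k\mathbf W(s)$ have a point outside the $\epsilon$-neighborhood of $\mathbf E(s)$. This includes the case $\mathbf E(s)=\emptyset$.

(b) We have $\mathbf T\mathbf K\subseteq\mathbf K$ because $\|R(s,a)\|+\gamma V_M\le V_M$. By its definition $\mathbf T$ preserves inclusion, so the iterates decrease. They all contain $\mathbf E$ by Lemma 3. Their intersection lies in $\mathbf E$ by Lemma 4, applied to a constant sequence. Thus $\mathbf E(s)$ is an intersection of convex sets. It is compact because Lemma 4 applies to any sequence in it.

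(c) By (b), $\mathbf T\mathbf E\subseteq\bigcap_k\mathbf T^{k+1}\mathbf K=\mathbf E$. Lemma 3 with $\mathbf W=\mathbf E$ gives the reverse inclusion. Finally, a bounded fixed point $\mathbf W$ is convex and equals $\mathbf T^k\mathbf W$ for all $k$. So Lemma 4, applied to a constant sequence, gives $\mathbf W\subseteq\mathbf E$. □

### A.4 Two variants

Murray and Gordon also analyze the backup without pruning. Setting $V^{\rm dev}=-\infty$ makes every plan enforceable. The same proof then applies, without Lemma 1, when $\mathbf E(s)$ is replaced by the set of values of all plans from $s$.

Their analysis updates all states at once, as ours does, but their pseudocode can be read as updating in place, in a fixed order. Part (a) holds for this reading too. To describe $k$ sweeps, stop a plan at the time $\tau$ of its $k$th transition to a state that is not earlier in the order than the current one. Then $k\le\tau\le k|S|$. Lemma 2 holds for these plans by the same induction, taken over single-state updates. Equation (2) holds with $\tau$ in place of $k$ and the discount factor moved inside the expectation. Since $\tau\ge k$, the signs and bounds used in Lemmas 3 and 4 are unchanged.
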